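\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\M}{\mathrm M}
\newcommand{\Se}{\mathrm{Se}}
\newcommand{\Sp}{\mathrm{Sp}}

\title{A short proof of the Mattner--Mattner theorem on confidence
bounds for a sensitivity gain, without gold standard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two diagnostic tests are applied to one random sample, and the true
states remain unknown. Mattner and Mattner showed that, if the second
test is at least as specific as the first, then the lower confidence
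bounds for the prevalence times the sensitivity gain are exactly those
for a difference of two multinomial cell probabilities, and that
admissibility in the multinomial problem implies admissibility in the
diagnostic one.

We prove all parts of their theorem from one linear identity, one
explicit parameter value, and the fact that a nonzero polynomial in one
variable has finitely many zeros. The joint ranges of the latent
parameters and the completeness of exponential families, on which the
original proof rests, are not needed. Under the same specificity
assumption, the argument also yields their theorem on upper bounds for
the sensitivity of the first test.
\end{abstract}

\section{Main results}

\subsection{Introduction and outline}
Suppose that a second diagnostic test gives positive results more often
than a first one, although it is at least as specific. Then it must be
more sensitive. What can be said about the size of the gain from a finite
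sample of paired results, with no true state observed? And does a good
confidence bound for the difference of the two rates of positive results
remain good when it is read as a statement about that gain?

Mattner and Mattner answer these questions in
\cite[Theorem~1.1]{MM}, restated as Theorem~\ref{thm.main} below. Their
proof has two substantial ingredients. The first is a description of the
prevalences, sensitivities and specificities that are jointly compatible
with a given law of the observations, followed by successive eliminations
of variables \cite[Lemmas~2.3--2.5, 2.9, 2.10]{MM}. The second, used for
admissibility, is a uniqueness result for equivalent confidence bounds in
natural exponential families \cite[Lemma~4.2]{MM}. It is derived from
Lehmann--Scheff\'e completeness and applied after a reparametrization.

The proof given here uses neither ingredient. In place of the first, we
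write down one parameter value. In place of the second, we show directly
that a strict improvement in the diagnostic problem is a strict
improvement in the multinomial one, by following it along a line segment
towards a vertex of the probability simplex. The companion result
\cite[Theorem~1.2]{MM} follows in the same way, once a monotone function
of one variable has been maximized.

Subsections~\ref{sub.notation}--\ref{sub.latent} contain the definitions
and Subsection~\ref{sub.main} the two theorems. Each theorem needs one
lemma. The lemmas are stated in Section~\ref{sec.aux} and proved in
Section~\ref{sec.auxproofs}, and the theorems are proved in
Section~\ref{sec.proofs}.

The latent class model goes back to Gart and Buck \cite{GB}. Sharp
bounds on the accuracy of a test, given exact or approximate knowledge
of the accuracy of a reference test, are derived by Obradovi\'c
\cite{Ob}. Completeness is also the tool by which Montiel Olea, Qiu and
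Stoye \cite{MQS} prove admissibility in other partially identified
problems. We know of no earlier proof of Theorem~\ref{thm.main} besides
that in \cite{MM}, and we retain three of its ideas: the identity in
Lemma~\ref{lem.min}(a), which is their equation~(27), the use of
prevalence one, and the elementary comparison of coverage probabilities
behind Parts A and B, which is the reasoning of their Lemma~4.1. The
fact about polynomials that we use is familiar in statistics from the
textbook treatment of the binomial family \cite[Section~4.3]{LR}.

\subsection{Notation and conventions}\label{sub.notation}
Throughout, a sample size $n\ge1$ and a level $\beta\in[0,1]$ are fixed.
Let $J:=\{00,01,10,11\}$, with coordinates listed in this order. Let $Q$
be the set of probability vectors on $J$, and let $e_j\in Q$ be the unit
mass at $j$. An index replaced by $+$ is summed over. We write $\vee$
and $\wedge$ for maximum and minimum, $x^+:=x\vee0$, and
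$\Rbar:=[-\infty,\infty]$. The quadrinomial model $\cM:=(\M_q:q\in Q)$ on
$\cX:=\{k\in\mathbb N_0^J:k_{++}=n\}$ is given by
\begin{equation}\label{eq.mult}
 \M_q(\{k\}) := n!\prod_{j\in J}\frac{q_j^{k_j}}{k_j!}.
\end{equation}

\subsection{Comparing confidence bounds}\label{sub.conf}
We use the definitions of \cite{MM}. Consider a model $(P_\theta)$ on
$\cX$ and a real parameter of interest $\kappa(\theta)$, which need not
be identifiable. A function $L:\cX\to\Rbar$ is a \emph{lower
$\beta$-confidence bound} if $P_\theta(L\le\kappa(\theta))\ge\beta$ for
all $\theta$. Of two such bounds, $L'$ is \emph{better} than $L$, and $L$
is \emph{worse} than $L'$, if
\begin{equation}\label{eq.better}
 P_\theta(L\ge t)\le P_\theta(L'\ge t)
 \qquad\text{for all $\theta$ and all $t<\kappa(\theta)$}.
\end{equation}
If moreover one of these inequalities is strict, then $L'$ is
\emph{strictly better}. A bound is \emph{admissible} if no lower
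$\beta$-confidence bound is strictly better. These notions depend only on
the set of pairs $(P_\theta,\kappa(\theta))$. For an upper bound $U$,
they are defined by passing to $-U$ and $-\kappa$.

\subsection{Latent class models for two tests}\label{sub.latent}
Let $\Theta$ be the set of all $\theta=(\pi,\chi)$, where
$\pi=(\pi_0,\pi_1)$ is a probability vector and
$\chi_{\cdot|0},\chi_{\cdot|1}\in Q$. Here $\pi_1$ is the prevalence, and
$\chi_{j|i}$ is the probability that an item in true state $i$ receives
the pair $j$ of test results. The sensitivities and specificities of the
two tests are
\begin{align*}
 \Se_1&:=\chi_{10|1}+\chi_{11|1}, & \Sp_1&:=\chi_{00|0}+\chi_{01|0},\\
 \Se_2&:=\chi_{01|1}+\chi_{11|1}, & \Sp_2&:=\chi_{00|0}+\chi_{10|0}.
\end{align*}
Since the true states are hidden, the observed table has the law
\[
 P_\theta:=\M_{\mu(\theta)},\qquad\text{where}\quad
 \mu(\theta):=\pi_0\,\chi_{\cdot|0}+\pi_1\,\chi_{\cdot|1}.
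\]
The \emph{full} model is $\cP:=(P_\theta:\theta\in\Theta)$. The
\emph{restricted} model is $\cP_\le:=(P_\theta:\theta\in\Theta_\le)$,
where $\Theta_\le:=\{\theta\in\Theta:\Sp_1\le\Sp_2\}$.

\subsection{The theorems}\label{sub.main}
For $q\in Q$ and $\theta\in\Theta$, put
\begin{align*}
 \delta(q)&:=q_{01}-q_{10},\\
 \phi(\theta)&:=\pi_1(\Se_2-\Se_1)-\pi_0(\Sp_2-\Sp_1),\\
 \gamma(\theta)&:=\pi_1(\Se_2-\Se_1).
\end{align*}

\begin{thm}[{\cite[Theorem~1.1]{MM}}]\label{thm.main}
Let $L:\cX\to\Rbar$.

{\sc A.} If $L$ is a lower $\beta$-confidence bound for one of the
problems $(\cM,\delta)$, $(\cP,\phi)$, $(\cP_\le,\gamma)$, then it is one
for all three.

{\sc B.} Let $L$ and $L'$ be two such bounds. The assertion that $L$ is
worse than $L'$ holds for $(\cM,\delta)$ if and only if it holds for
$(\cP,\phi)$. It holds for both if it holds for $(\cP_\le,\gamma)$.

{\sc C.} Such a bound is admissible for $(\cM,\delta)$ if and only if it
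is admissible for $(\cP,\phi)$. In that case it is also admissible for
$(\cP_\le,\gamma)$.
\end{thm}

The statement in \cite{MM} takes $L$ to be $[-1,1]$-valued. Our proof
never modifies a bound, so it applies whether or not this restriction is
imposed on $L$ or on its competitors.

To illustrate, the \emph{Clostridium difficile} data of \cite{MM} are
$k=(210,20,4,22)$, and the lower $95\%$ bound for $\delta$ reported there,
computed by the method of \cite{LM}, is $0.0320$. By Part~A, this gives
the confidence statement $\pi_1(\Se_2-\Se_1)\ge0.0320$ in the restricted
model.

For the second theorem, put
\begin{equation}\label{eq.sigma}
 \sigma(q):=\frac{q_{1+}}{q_{1+}+q_{01}}\vee
 \left(\frac{q_{11}}{(q_{+1}-q_{10})^+}\wedge1\right),
\end{equation}
with $0/0:=1$ and $x/0:=\infty$ for $x>0$.

\begin{thm}[{\cite[Theorem~1.2]{MM}}]\label{thm.upper}
{\sc A.} The problems $(\cM,\sigma)$ and $(\cP_\le,\Se_1)$ have the same
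upper $\beta$-confidence bounds.

{\sc B.} If one such bound is worse than another for $(\cP_\le,\Se_1)$,
then it is also worse for $(\cM,\sigma)$.

{\sc C.} Every such bound that is admissible for $(\cM,\sigma)$ is
admissible for $(\cP_\le,\Se_1)$.
\end{thm}

Display~(14) of \cite{MM} has $\Se_2$ in place of $\Se_1$. This is a
misprint, as the proof and the applications given there concern $\Se_1$.
The remaining result \cite[Theorem~1.3]{MM} is deduced there from
Theorem~\ref{thm.upper}~A by conditioning on $k_{00}$. We have nothing to
add to that short step.

\section{Two auxiliary results on latent class models}\label{sec.aux}
For each theorem we need just one extreme value of the parameter of
interest, given the law of the observations. Theorem~\ref{thm.main} uses
only the first lemma.

\begin{lem}\label{lem.min}
{\rm(a)} $\phi(\theta)=\delta(\mu(\theta))$ for every $\theta\in\Theta$.

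{\rm(b)} $\delta(q)=\min\{\gamma(\theta):\theta\in\Theta_\le,\
\mu(\theta)=q\}$ for every $q\in Q$. In particular, $\mu$ is onto $Q$.
\end{lem}

\begin{lem}\label{lem.max}
$\sigma(q)=\max\{\Se_1(\theta):\theta\in\Theta_\le,\ \mu(\theta)=q\}$ for
every $q\in Q$.
\end{lem}

These values can also be read off from the ranges found in
\cite[Lemmas~2.10 and~2.14]{MM}. We compute them directly.

\section{Proofs for Section~\ref{sec.aux}}\label{sec.auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem.min}]
The function $\delta$ is linear, with
$\delta(\chi_{\cdot|1})=\Se_2-\Se_1$ and
$\delta(\chi_{\cdot|0})=\Sp_1-\Sp_2$. This gives (a), and hence
$\delta(\mu(\theta))\le\gamma(\theta)$ on $\Theta_\le$. Given $q$, take
$\pi_1=1$, $\chi_{\cdot|1}=q$ and $\chi_{\cdot|0}=e_{00}$. Then
$\Sp_1=\Sp_2=1$, $\mu(\theta)=q$ and $\gamma(\theta)=\delta(q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.max}]
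Put $d:=\delta(q)$, so that $q_{+1}-q_{10}=q_{11}+d$. If $d\le0$, then
$\sigma(q)=1$. This value is attained by $\pi_1=0$, $\chi_{\cdot|0}=q$,
$\chi_{\cdot|1}=e_{11}$, for which $\Sp_1-\Sp_2=d\le0$.

Now let $d>0$, and put
\[
 g(x):=\frac{q_{11}+x}{q_{11}+2x+d}\qquad\text{for }0\le x\le q_{10}.
\]
The derivative of $g$ has the sign of $d-q_{11}$. So $g$ is monotone, and
$\max g=g(q_{10})\vee g(0)=\sigma(q)$.

Let $\theta\in\Theta_\le$ with $\mu(\theta)=q$, and put
$a:=\pi_1\chi_{\cdot|1}$. Then $0\le a\le q$ coordinatewise, and
$a_{01}-a_{10}=\gamma(\theta)\ge d$ by Lemma~\ref{lem.min}. Hence
$a_{++}>0$ and
\[
 \Se_1=\frac{a_{11}+a_{10}}{a_{++}}
 \le\frac{a_{11}+a_{10}}{a_{11}+2a_{10}+d}\le g(a_{10})\le\sigma(q),
\]
where we used that the second fraction increases with $a_{11}$.

Conversely, for $x\in[0,q_{10}]$, write $q=a+b$ with the nonnegative
vectors
\[
 a:=(0,\,x+d,\,x,\,q_{11}),\qquad
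 b:=(q_{00},\,q_{10}-x,\,q_{10}-x,\,0).
\]
Take $\pi=(b_{++},a_{++})$, $\chi_{\cdot|1}=a/a_{++}$ and
$\chi_{\cdot|0}=b/b_{++}$, or $\chi_{\cdot|0}=e_{00}$ if $b=0$. Then
$\mu(\theta)=q$, $\Sp_1=\Sp_2$ and $\Se_1=g(x)$. So $\max g$ is attained.
\end{proof}

\section{Proofs of the theorems}\label{sec.proofs}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By Lemma~\ref{lem.min}, the pairs $(P_\theta,\phi(\theta))$ with
$\theta\in\Theta$ are exactly the pairs $(\M_q,\delta(q))$ with $q\in Q$.
So $(\cP,\phi)$ and $(\cM,\delta)$ have the same bounds, the same
comparisons and the same admissible bounds. It remains to relate
$(\cM,\delta)$ to $(\cP_\le,\gamma)$. For $q\in Q$, let $\theta_q$ attain
the minimum in Lemma~\ref{lem.min}(b), so that
$(P_{\theta_q},\gamma(\theta_q))=(\M_q,\delta(q))$.

A. If $L$ is a bound for $(\cM,\delta)$, then for $\theta\in\Theta_\le$
and $q:=\mu(\theta)$,
\[
 P_\theta(L\le\gamma(\theta))\ge\M_q(L\le\delta(q))\ge\beta.
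\]
Conversely, the coverage condition for $(\cP_\le,\gamma)$ at $\theta_q$
is the coverage condition for $(\cM,\delta)$ at $q$.

B. Likewise, condition \eqref{eq.better} for $(\cP_\le,\gamma)$ at
$\theta_q$ is condition \eqref{eq.better} for $(\cM,\delta)$ at $q$.

C. Let $L'$ be strictly better than $L$ for $(\cP_\le,\gamma)$, with
strict inequality in \eqref{eq.better} at $\theta$ and
$t<\gamma(\theta)\le1$. By A and B, $L'$ is a bound for $(\cM,\delta)$
and is better than $L$ there. For $s\in[0,1]$, put
\[
 q(s):=(1-s)\,\mu(\theta)+s\,e_{01},\qquad
 f(s):=\M_{q(s)}(L'\ge t)-\M_{q(s)}(L\ge t).
\]
By \eqref{eq.mult}, $f$ is a polynomial. Since $f(0)>0$, it has finitely
many zeros. Since $\delta(q(s))\to1>t$ as $s\to1$, some $s\in[0,1]$
satisfies both $t<\delta(q(s))$ and $f(s)\ne0$. Thus inequality
\eqref{eq.better} for $(\cM,\delta)$ is strict at $q(s)$ and $t$, and $L$
is not admissible for $(\cM,\delta)$.
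\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Steps A--C above use only two properties of $(\delta,\gamma)$: the
minimum formula of Lemma~\ref{lem.min}(b), and
$\gamma\le\lim_{q\to e_{01}}\delta(q)$. The pair $(-\sigma,-\Se_1)$ has
the first property by Lemma~\ref{lem.max}. It has the second because
$\Se_1\ge0$ and, by \eqref{eq.sigma}, $\sigma(q)\to0$ as $q\to e_{01}$.
\end{proof}

\begin{rem}
The only property of $\M_q$ used above is that the probability of each
event is a polynomial in $q$. Both theorems therefore remain true, for
measurable bounds and with the same proofs, if $\M_q$ is replaced by
$q^{\otimes n}\otimes\rho$ for a fixed probability measure $\rho$. This
covers randomized bounds based on the ordered sample, a model that is not
complete for $n\ge2$.
\end{rem}

\begin{thebibliography}{9}

\bibitem{GB}
\textsc{Gart, J.J.} and \textsc{Buck, A.A.} (1966).
Comparison of a screening test and a reference test in epidemiologic
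studies II: A probabilistic model for the comparison of diagnostic tests.
\textit{American Journal of Epidemiology} \textbf{83}, 593--602.

\bibitem{LR}
\textsc{Lehmann, E.L.} and \textsc{Romano, J.P.} (2005).
\textit{Testing Statistical Hypotheses}, third edition. Springer, New York.

\bibitem{LM}
\textsc{Lloyd, C.J.} and \textsc{Moldovan, M.V.} (2007).
Exact one-sided confidence limits for the difference between two
correlated proportions.
\textit{Statistics in Medicine} \textbf{26}, 3369--3384.

\bibitem{MM}
\textsc{Mattner, L.} and \textsc{Mattner, F.} (2010).
Confidence bounds for the sensitivity lack of a less specific diagnostic
test, without gold standard. arXiv:1009.5664. Numbering refers to the
revised version of 2012.

\bibitem{MQS}
\textsc{Montiel Olea, J.L.}, \textsc{Qiu, C.} and \textsc{Stoye, J.}
(2025). Decision theory for treatment choice problems with partial
identification. arXiv:2312.17623, version of June 2025.

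\bibitem{Ob}
\textsc{Obradovi\'c, F.} (2022).
Measuring diagnostic test performance using imperfect reference tests:
A partial identification approach. arXiv:2204.00180.

\end{thebibliography}
\end{document}
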